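# Throughput Collapse of Longest-Connected-Queue Scheduling under Channel Estimation Errors and Channel Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longest connected queue (LCQ) policy is a standard centralized benchmark for channel-aware random access (CARA). We ask how much traffic it carries when it acts on noisy estimates of channels that have memory. We consider $N$ nodes with equal Bernoulli arrival rates and independent, identical two-state Markov channels of coherence time $T\ge2$. Estimation errors are conditionally independent, ties are broken at random, and $\beta>0$ is the probability that a channel is bad but reported good. We prove that the maximum stable throughput of LCQ has order
$$(1-\beta)^N+\frac{(\log T)^{2/3}\min(N,T)^{1/3}}{T}.$$
The bounds match up to constants independent of $N$ and $T$, except when $N$ is of order $\log T$, where they differ by at most a further factor $(\log T)^2$. In particular, the throughput vanishes exactly when both $N$ and $T$ grow. CARA, using the same estimates on a collision channel, keeps a constant throughput and therefore outperforms LCQ by an unbounded factor.

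**Index Terms.** Longest connected queue, channel estimation errors, channel memory, stability, channel-aware random access.

## I. Introduction

A scheduler for fading channels must decide both who can be served and who most needs service. The LCQ policy of Tassiulas and Ephremides [2] serves the longest queue among those whose channels are good. When the channels are observed exactly, policies of this kind are throughput optimal even under Markov fading, and the stability region depends only on the stationary channel law [3], [4]. When the channels are independent over time, estimation errors can be absorbed into the success probabilities, and a maximum-weight policy is again optimal [5].

Jeon and Ephremides [1] compared CARA with LCQ in a model that allows both estimation errors and correlation over time. For two nodes, they concluded that CARA can support rates beyond those of LCQ when multipacket reception is strong. Their sufficiency proof for LCQ lets the scheduler choose among nodes that are both good and estimated to be good. A scheduler that sees only the estimates will also choose some bad nodes. With channel memory these mistakes are biased, since a node in a long fade accumulates packets and so gains priority.

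The closest earlier work on this bias is by Johnston and Modiano [6]. For Markov channels with no channel state information (CSI), they showed that scheduling on current queue lengths is not throughput optimal, because backlog and channel state are correlated, and that delayed queue lengths provide a remedy. Li and Neely [7] designed schedulers that exploit hidden channel memory through acknowledgements. The bias also resembles the head-of-line blocking of first-in-first-out service on bursty links [8]. We know of no earlier determination of how the loss of LCQ scales with the number of nodes and the coherence time.

Our contribution has two parts. First, for statistically identical two-state Markov channels, we find the order of the symmetric throughput of LCQ, apart from a logarithmic gap when $N$ is of order $\log T$. It is exponentially small in $N$ under very slow fading, and of order $(\log T/T)^{2/3}$ whenever $N\ge T$. Second, we show that the comparison with CARA is then reversed by an unbounded factor, without any multipacket reception.

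Section II gives the model and Section III states the main result. The proofs are in Section IV. Section V makes the comparison with CARA, and Section VI concludes.

## II. System Model

There are $N$ nodes with infinite queues and one receiver. Time is slotted, and $Q_i(t)$ is the length of queue $i$ at the start of slot $t$. Arrivals form independent Bernoulli processes with rates $\lambda_i$.

Each channel is *good* or *bad*. At the end of each slot, independently with probability $1/T$, its state is *redrawn* from a fixed law $(\pi^G,\pi^B)$ with $0<\pi^G<1$. Otherwise it keeps its state. The integer $T$ is the coherence time. Unless an initial state is specified, the queues start empty and the channels are stationary.

In each slot a good node is *reported* (estimated to be good) with probability $a=1-\epsilon^G\in(0,1]$. A bad node is reported with probability $b=\epsilon^B\in(0,1)$. Given the channels, reports are independent over nodes and slots. We write $\beta=\pi^Bb$.

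LCQ schedules the longest nonempty queue among the reported nodes. Ties are broken by a fresh uniformly random ordering of the nodes. The transmission succeeds with probability $q\in(0,1]$ if the node is good, and fails if it is bad. Arrivals are added after the transmission. A departure is *at level* $z$ if the queue had length $z$ just before it.

As in [1], the system is *stable* if every queue has a proper limiting distribution. The queues and channels together form a Markov chain. When all $\lambda_i<1$, the state with empty queues and good channels is aperiodic and reachable from every state. Stability then follows from tightness, or from finite mean return times to a finite set. Conversely, since $Q_i(t)\le t$, the system is unstable if $E[Q_i(t)]$ grows linearly along a subsequence. This happens in particular when $\sum_i\lambda_i>1$.

The positive constants $c,C,C_1,\dots$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $(\pi^G,a,b,q)$. Unnumbered constants may change from line to line.

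## III. LCQ with Imperfect CSI

Define
$$\Gamma(N,T)=(1-\beta)^N+\frac{(\log T)^{2/3}\min(N,T)^{1/3}}{T}.$$

**Theorem 3.1.** There are constants $0<c<C$ such that the following hold for all $N\ge1$ and $T\ge2$.

1. If $\lambda_i\le c\,\Gamma/N$ for all $i$, LCQ is stable.
2. Suppose $N\le c\log T$ or $N\ge C\log T$. If $\lambda_i\ge C\,\Gamma/N$ for all $i$, LCQ is unstable.
3. For the remaining $N$, LCQ is unstable if $\lambda_i\ge C(\log T)^2\,\Gamma/N$ for all $i$.

Let $\theta^*(N,T)$ be the supremum of the total arrival rates at which LCQ is stable with equal $\lambda_i$.

**Corollary 3.1.** For $N\ge T\ge 2$ we have $\theta^*\asymp(\log T/T)^{2/3}$. For $N\le c\log T$ we have $\theta^*\asymp(1-\beta)^N$. Along any sequence of pairs $(N,T)$, $\theta^*\to0$ if and only if $\min(N,T)\to\infty$.

Both statements are proved in the next section. The instability proofs never use the tie-breaking rule, so parts 2 and 3 hold even if ties are broken with knowledge of the true channel states.

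The following heuristic explains the cube root. Suppose there are $x$ arrivals per coherence time and most queues have length $\ell$. About $x$ bad nodes then sit at length $\ell+1$, and their false reports block service at level $\ell$. The common length can move only through a rare event:

- It falls if arrivals pause for about $N+T$ slots. This has probability about $\exp(-x\max(1,N/T))$.
- It rises if about $\log T$ nodes stay bad at length $\ell+2$ until about $N\log T/x$ nodes have collected at length $\ell+1$. These nodes then supply their own blockers. This has probability about $\exp(-N\log^2T/x^2)$.

The two exponents agree when $x^3$ is of order $\min(N,T)\log^2T$.

## IV. Analysis Using Rare Level Changes

Write $k=\log T$. In Subsections A and B we assume $N\ge k\ge1$ and put
$$m=\big\lceil k^{2/3}\min(N,T)^{1/3}\big\rceil,\qquad \Delta=m\max(1,N/T).$$
Since $\Delta\ge k^{2/3}N^{1/3}$,
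$$k\le m\le\min(N,T),\qquad \Delta\asymp \frac{k^2N}{m^2},\qquad \log(NT)+k\log\frac Nk=O(\Delta).\tag{1}$$
We often use the fact that a channel avoids redrawing for $T$ slots with probability at least $1/4$. Other notation is local to each proof. The exponential drift estimates are in the style of Hajek [9], and the use of drift at stopping times is standard [10].

### A. Instability with many nodes

**Lemma 4.1.** There are constants $\Lambda,C_1$ such that LCQ is unstable if $T\ge C_1$, $N\ge C_1k$, and $\lambda_i\ge\Lambda m/(NT)$ for all $i$.

*Proof.* In this proof $c$ and $O(\cdot)$ do not depend on $\Lambda$. Put
$$x=\Lambda m,\qquad \rho=x/N,\qquad \delta=\pi^B/8.$$
We choose $\Lambda$ large, and then $C_1$ large enough that $x\le\min(N,T)$. Thus $\rho\le1$ and $\Lambda\Delta\le N$.

Divide time into *frames* of $T$ slots. A node receives an arrival in a given frame with probability at least $\rho/2$. Two facts hold conditionally on the past at the start of frame $j$.

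**(F1)** For a given set $S$ of nodes and a given later frame, at least $4\delta|S|$ nodes of $S$ are bad at the start of that frame, except with probability $e^{-c|S|}$.

Indeed, the nodes are then bad independently, each with probability at least $(1-1/e)\pi^B$.

**(F2)** Suppose $F$ bad nodes have length at least $y$ at the start of frame $j$. Then the expected number of departures at levels below $y$ in frame $j$ is at most $Te^{-cF}$. The expected number at levels at most $y$ in frame $j+1$ is at most $Te^{-c\rho F}$.

For the first bound, fix a slot. Each of the $F$ nodes independently stays bad and is reported in that slot with probability at least $b/4$. One such node excludes the departure. For the second bound, require that it stay bad for both frames, receive an arrival in frame $j$, and be reported. This has probability at least $b\rho/32$.

*Step 1: Normal windows.* Let $y_j$ be the largest integer $y$ such that at most $2\delta N$ queues are shorter than $y$ at the start of frame $j$. Say that frame $j+1$ *leaks* if it has a departure at a level at most $y_j$.

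Take $J=\lceil C_2/\rho\rceil$, with $C_2$ so large that a node has fewer than two arrivals in $J$ frames with probability at most $\delta/4$. Group the frames into *windows* of $2NJ$ frames, and discard the first window. A window is *normal* if:

- no frame $j$ in it has a departure at a level below $y_j$;
- each run of $J$ frames in it contains at most $\delta N/(2T)$ leaking frames;
- in each such run, all but at most $\delta N/2$ nodes receive two or more arrivals;
- every node receives an arrival in the second half of the window.

We claim that
$$\Pr[\text{a given window is not normal}]\le e^{-c\Lambda\Delta}.\tag{2}$$
Call a frame *typical* if at least $4\delta N$ nodes are bad at its start. This fails with probability at most $e^{-cN}$. At the start of a typical frame $j$, at least $2\delta N$ bad nodes have length at least $y_j$. By (F2) and Chernoff bounds, the probability that a frame of the window or the frame before it is atypical, or that the first, third or fourth condition fails, is at most $e^{O(\Delta)-cN}$.

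If the second condition fails in some run, then $s=\lceil\delta N/(4T)\rceil$ frames of the same parity in that run leak. The event that frame $j$ is typical and frame $j+1$ leaks is determined by the start of frame $j+2$. Given the past at the start of frame $j$, it has probability at most $Te^{-cx}$. Each run therefore contributes at most
$$\big(eJ\,Te^{-cx}/s\big)^s\le e^{-cxs/2},$$
because $J/s=O(T)$ and $x\ge\Lambda k$. Finally $xs\ge c\Lambda\Delta$, so a union bound proves (2).

*Step 2: The level does not fall in a normal window.* Say that an integer $z$ is *held* at frame $j$ if $y_{j-1}\ge z$ and, at the start of frame $j$, at most $\delta N$ queues are shorter than $z$ and none is shorter than $z-1$. Say that it is *nearly held* if the same is true with $z-2$ in place of $z-1$.

Suppose $z$ is nearly held at a frame $j_0$ in the first half of a normal window. We show by induction that $y_j\ge z$ until the window ends.

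If this is true before frame $j$, then since frame $j_0$ there has been no departure below level $z$. Departures at level $z$ have occurred only in leaking frames, so there have been at most $\delta N/2$ of them in any $J$ of these consecutive frames. If $j<j_0+J$, at most $3\delta N/2$ queues are therefore shorter than $z$. If $j\ge j_0+J$, a queue shorter than $z$ has had, in the last $J$ frames, either fewer than two arrivals or a departure at level $z$. There are at most $\delta N$ such queues. This completes the induction.

Thus no departure below level $z$ occurs in the rest of the window. Every node receives an arrival in its second half, so $z$ is held at the start of the next window.

*Step 3: The level rises with probability at least $e^{-O(\Delta)}$.* Number the frames of a window from $0$, and let $z$ be the largest level held at frame $0$. Choose an integer $K=O(k)$ with $T(1-b)^K\le1$. We may assume $K\le\delta N$.

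If frame $0$ is typical, select $K$ bad nodes of length at least $z$. With probability at least $(\rho^2/64)^K$, they all avoid redrawing and receive an arrival in each of frames $0$ and $1$. By (1), this probability is at least $e^{-O(\Delta)}$. By (2) and Step 2, with probability at least $e^{-O(\Delta)}$ the state at the start of frame $2$ has:

- $K$ bad nodes longer than $z+1$;
- at least $N/2$ other nodes of length at least $z$.

Condition on such a state. Put
$$J_0=\lceil C_3k/(\rho x)\rceil,\qquad n_0=C_3k/(8\rho),$$
where $C_3$ is large in terms of $C_2$, and $\Lambda\ge C_3$. Then $n_0\le N/8$. Condition further on the $K$ nodes avoiding redrawing in frames $2,\dots,J_0+2$. By (1), this event has probability at least $4^{-K(J_0+1)}\ge e^{-O(\Delta)}$. It does not affect the arrivals or the other channels.

Call a departure *low* if its level is at most $z+1$. Among the other nodes of length at least $z$, let $S$ be those receiving an arrival in frames $2,\dots,J_0+1$. Then $E|S|\ge2n_0$. By a Chernoff bound and (F1), with probability at least $1-(J+1)e^{-cn_0}\ge3/4$, at least $4\delta n_0$ nodes of $S$ are bad at the start of each of frames $3,\dots,J+2$.

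Call a frame $j\in[2,J+2]$ *covered* if $j\le J_0+2$, or if at least $2\delta n_0$ nodes of $S$ are bad and longer than $z$ at the start of frame $j-1$. By the choice of $K$ and by (F2), each frame contributes at most $1$ to the expected number of low departures in covered frames. With probability at least $3/4$, that number is at most $4(J+1)\le2\delta n_0$.

Suppose both of these events occur. From frame $J_0+2$ on, every node of $S$ that has had no low departure is longer than $z$. By induction, every frame in $[2,J+2]$ is covered. These frames thus contain at most $\delta N/2$ low departures.

By (2), all this happens in a normal window with probability at least $e^{-O(\Delta)}$. In that case all queues remain at least $z-1$, by Step 2. Two arrivals and no low departure bring a queue to length at least $z+1$. Hence at most $\delta N$ queues are shorter than $z+1$ at the starts of frames $J+2$ and $J+3$. So $z+1$ is nearly held at frame $J+3$, and by Step 2 it is held at the start of the next window.

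*Step 4: Positive drift.* Let $z_n$ be the largest level held at the start of window $n$. At that time $\min_iQ_i-T\le z_n\le\min_iQ_i+1$. Thus $z_{n+1}-z_n\ge-e^{O(\Delta)}$ always. Steps 1–3 give
$$E[z_{n+1}-z_n]\ge e^{-O(\Delta)}-e^{O(\Delta)-c\Lambda\Delta}>0$$
for large $\Lambda$, uniformly in $n$. Therefore $E[\min_iQ_i]$ grows linearly. ∎

### B. Stability with many nodes

**Lemma 4.2.** There are constants $\eta,T_0$ such that LCQ is stable if $T\ge T_0$, $N\ge k$, and $\lambda_i\le\lambda:=\eta m/(NT)$ for all $i$.

*Proof.* Throughout, $\eta$ is small and $T_0$ is large, and $c$ and $O(\cdot)$ depend on neither.

Suppose that $H\ge1$ nodes have length at least $z\ge1$, that $G$ of them are good, and that $f$ of them are longer than $z$. Then
$$\Pr[\text{departure at a level}\ge z\text{ in this slot}]\ge aq(1-b)^f\,G/H.\tag{3}$$
Indeed, with probability $aG/H$ the first of these $H$ nodes in the tie-breaking order is good and reported. If also no bad node longer than $z$ is reported, a good node of length at least $z$ is scheduled.

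Take $\kappa=\lfloor c_0k\rfloor$, with a constant $c_0\le1$ such that $(1-b)^\kappa\ge T^{-1/10}$. Put
$$\gamma=\kappa/m\le1,\qquad K=18\kappa,\qquad R=\lceil\Delta/\sqrt\eta\,\rceil,\qquad L=\lceil e^{R/10}\rceil.$$
Start from any state with $\max_iQ_i=\ell\ge1$. Let $\tau$ be the first time that $\max_iQ_i<\ell$. We will show that
$$\Pr[\tau>L]\le 1/(4L).\tag{4}$$
Given (4), the expected change of $\max_iQ_i$ at time $\min(\tau,L)$ is at most $-3/4+1/4$. By iteration, the mean time to empty the system is at most $2L\ell$, which proves the lemma.

Let $h_j$ be the number of queues of length at least $\ell+j$. Define
$$V=\gamma h_1+\sum_{j\ge2}\varphi(h_j),\qquad \varphi(h)=\frac{\min(h,\kappa-1)}{K}+(h-\kappa+1)^+.$$
Initially $V=0$. A state is *admissible* if $V\le R$ and $\max_iQ_i\le\ell+3R$. Let $\sigma$ be the first time the state is not admissible.

*Step 1: Drift over a block.* From an admissible state, run a block of $u$ slots of one of three types.

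- **Type A:** $h_2\ge\kappa$. Let $z$ be the $\kappa$th largest queue length, and $h=\kappa$.
- **Type B:** $h_2<\kappa$ and $h_1\ge m$. Let $z=\ell+1$ and $h=m$.
- **Type C:** $h_2<\kappa$ and $h_1<m$. Here $V\le\kappa+3R\kappa/K\le R/3$.

For type C take $u=1$. For types A and B take $u=2\lceil T/h\rceil$ and $g=\kappa/h$. In these two cases the set $S$ of nodes with length at least $z$ has at least $h$ members, and fewer than $\kappa$ of them are longer than $z$.

Let $A_i$ be the number of arrivals at node $i$ in the block. With lengths taken at the start of the block, arrivals increase $V$ by at most
$$I=\sum_{i:Q_i>\ell}A_i+\sum_{i:Q_i\le\ell}\big(\gamma\mathbf 1\{A_i\ge1\}+(A_i-1)^+\big).$$
We have $h_1\le R/\gamma$, and (1) gives $\lambda u\le\gamma$. Independence and (1) yield
$$\log E[e^I]\le 2\lambda u\frac R\gamma+N\big(2\gamma\lambda u+O(\lambda^2u^2)\big)=O\!\left(\sqrt\eta\,\frac{\kappa u}{T}\right).\tag{5}$$
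Thus $E[e^I]\le2$ for every type. For types A and B, $E[e^I]\le1+O(\sqrt\eta\,g)$, and so $\Pr[I<g]\ge1/2$.

For these two types, let $D$ be the event that the block contains a departure at level $z$, or $K$ departures above level $z$. On $D$, departures reduce $V$ by at least $g$.

Fix any arrivals with $I<g$. Then $S$ receives no arrival and no other node reaches length $z$. Each node of $S$ is good throughout the second half of the block with probability at least $\pi^G/(8h)$, independently. Since $|S|\ge h$, the Paley–Zygmund inequality shows that, with probability at least $c$, a fraction $\pi^G/(16h)$ or more of $S$ has this property.

Fix such a channel path. Until $D$ occurs, (3) gives a departure from $S$ with conditional probability at least $cT^{-1/10}/h$ in each slot of the second half. These probabilities sum to at least $cT^{9/10}/m^2\ge T^{1/10}$, whereas $K=O(\log T)$. Hence $D$ occurs with conditional probability at least $1/2$. Altogether $\Pr[D]\ge c$.

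If $V'$ is the value of $V$ at the end of a block of type A or B, it follows that
$$E[e^{V'-V}]\le E[e^I]-(1-e^{-g})\Pr[D]\le1-cg\le1-1/T.\tag{6}$$

*Step 2: The state remains admissible.* Run successive blocks. Let $V_n$ be the value of $V$ at the start $t_n$ of block $n$. By (5) and (6),
$$E[e^{V_n};\,t_n<\sigma]\le1+2ne^{R/3}.$$
Within a block $V\le V_n+I$. By Markov's inequality, the probability that $\sigma\le L$ and $V>R$ at time $\sigma$ is at most $6L^2e^{-2R/3}$.

To control the longest queue, let $Z_G$ and $Z_B$ be the sums of $e^{Q_i-\ell}$ over the good and bad nodes, and put $Z=Z_G+2Z_B$. In one slot, account first for the channel update, then for the departure, and then for the arrivals. The update changes $Z$ by $(\pi^BZ_G-\pi^GZ_B)/T$ in mean. The arrivals add at most $4\lambda(Z_G+Z_B)$ in mean. Since $4\lambda T\le\pi^G$, these two terms total at most $Z_G/T$.

In an admissible state, fewer than $\kappa$ queues exceed $\ell+R+1$. If no good queue does, then $Z_G\le Ne^{R+1}$. Otherwise let $y$ be the largest length of a good queue, so that $Z_G\le\kappa e^{y-\ell}+Ne^{R+1}$. With probability at least $aqT^{-1/10}$, a departure at level $y$ occurs, and it reduces $Z$ by at least $e^{y-\ell}/2$. This outweighs the term $\kappa e^{y-\ell}/T$.

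The drift of $Z$ before $\sigma$ is therefore at most $Ne^{R+1}$ per slot. Initially $Z\le2N$, so Markov's inequality gives
$$\Pr[\sigma\le L]\le6L^2e^{-2R/3}+(2N+LNe^{R+1})e^{-3R}\le1/(8L).\tag{7}$$

*Step 3: Clearing a few queues.* Suppose fewer than $m$ queues exceed a level $y\ge0$, with total excess $M$. Put $v=T+\lceil2M/(aq)\rceil$. Require that there be no arrivals for $v$ slots, and that these nodes be good from time $T$ to time $v$. This has probability at least
$$(1-\lambda)^{Nv}\big(\tfrac12\pi^G4^{-v/T}\big)^m.$$
After time $T$, each slot with positive excess then reduces it with probability at least $aq$. By Markov's inequality, the excess is cleared by time $v$ with conditional probability at least $1/2$. Thus
$$\Pr[\max_iQ_i\le y\text{ within }v\text{ slots}]\ge e^{-O(m(1+M/T))}.\tag{8}$$

*Step 4: Thinning the top level.* Suppose $\max_iQ_i\le\ell$. Let $H$ count the nodes of length $\ell$, and let $G$ count the good ones among them. Consider a modified system in which a node receives no arrival in a slot that it starts with length $\ell$. Put
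$$\nu=aq/4,\qquad \psi=H-\frac{\nu TG}{H+T}\in[0,N].$$
Removing a node from level $\ell$ reduces $\psi$ by at least $3/4$, and adding one increases it by at most $2$, whatever its channel state. Account for the channel update first, and use (3) with $f=0$. While $H\ge m$, the drift of $\psi$ is at most
$$-\nu\frac{\pi^GH-G}{H+T}-3\nu\frac GH+\frac{2\eta m}{T}\le-\frac{\nu\pi^G}{2}\cdot\frac{H}{N+T}.$$
Let $\tau'$ be the first time that $H<m$. By optional stopping and Markov's inequality, with probability at least $1/2$ in the modified system,
$$\tau'\le\sum_{t<\tau'}H(t)=O(N(N+T)).$$
The probability of each such path in the original system is at least its modified probability times $(1-\lambda)^{\sum_{t<\tau'}H(t)}\ge e^{-O(\Delta)}$. Hence the original system reaches a state with $\max_iQ_i\le\ell$ and $H<m$, within $O(N(N+T))$ slots, with probability at least $e^{-O(\Delta)}$.

*Step 5: Repeated attempts.* Start blocks from any admissible state. By (6), the probability that the first $T(R+1)$ blocks all have type A or B and the state stays admissible is at most $e^R(1-1/T)^{T(R+1)}\le1/e$.

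From an admissible state of type C, do the following in turn:

1. Apply (8) with $y=\ell$ and $M\le m+3\kappa R$.
2. Apply Step 4.
3. Apply (8) with $y=\ell-1$ and $M<m$.

This gives $\max_iQ_i<\ell$. Note that $m\kappa/T\to0$ as $T\to\infty$, uniformly in $N$. So from any admissible state, either $\sigma$ or $\tau$ occurs within
$$W=O(T^2R+N(N+T))\le e^{R/50}$$
slots with probability at least $e^{-O(\Delta)-R/100}\ge e^{-R/50}$. By the Markov property,
$$\Pr[\min(\sigma,\tau)>L]\le(1-e^{-R/50})^{\lfloor L/W\rfloor}\le1/(8L).$$
Together with (7), this proves (4). ∎

### C. Bounds valid for every number of nodes

**Lemma 4.3.** LCQ is stable if
$$\sum_i\lambda_i<\mu:=aq\pi^G\max\{(1-\beta)^{N-1},\,1/T\}.$$

*Proof.* Start with a longest queue $i^*$ of length $\ell>n$, and run $n$ slots. We claim that the expected number of departures at levels at least $\ell-n$ is at least $(\mu-o(1))n$ as $n\to\infty$, uniformly in the initial state.

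First, a good node of length at least $\ell-n$ is scheduled whenever $i^*$ is good and reported and no bad node is reported. The probability of this tends to $a\pi^G(1-\beta)^{N-1}$. Second, in every slot after the first, consider the first longest queue in the tie-breaking order. It has just been redrawn to good and is reported with probability $a\pi^G/T$. This proves the claim.

For fixed $N$, the $n$-slot drift of $\sum_iQ_i^2$ is thus at most $2\ell n(\sum_i\lambda_i-\mu+o(1))$ plus a term independent of $\ell$. Fix a large $n$. The drift is then at most $-1$ outside a finite set, and Foster's criterion applies. ∎

**Lemma 4.4.** There is a constant $\Lambda'$ such that, for $T\ge2$, LCQ is unstable if all $\lambda_i\ge\lambda$, where
$$N\lambda=\Lambda'\big((1-\beta)^N+N^2k/T\big).$$

*Proof.* We may assume $N\lambda\le1$. Use frames of $u=\lfloor T/N\rfloor$ slots, and put $d=\lambda u/2\ge\Lambda'k/4$. For large $\Lambda'$, we have $e^{-d/4}\le1/N$ and $e^{-d/2}\le1/(2u)$. Define
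$$U=-\log\sum_ie^{-Q_i}\le\min_iQ_i,\qquad w_i=e^{U-Q_i},$$
so that $\sum_iw_i=1$. Let $U_n$ be the value of $U$ at the start of frame $n$.

A *blocker* for frame $n$ is a node that is bad throughout frames $n-1$ and $n$ and receives at least $d$ arrivals in frame $n-1$. Each node is a blocker with probability at least $\pi^B-3/N$. Call a departure in frame $n$ *deep* if its level is below $U_{n-1}+d$. A deep departure requires that no blocker be reported.

If slot $t$ has a deep departure, put $P_t=1/r$, where $r$ counts the good queues no longer than the served one. Otherwise put $P_t=0$. Condition on the channel paths and the history before slot $t$. Suppose there are $B$ blockers and $G$ good nodes. List the good nodes by decreasing length and consider the first reported one. The conditional mean of $P_t$ is at most
$$(1-b)^B\sum_{j=1}^G\frac{(1-a)^{j-1}}{G-j+1}\le C\frac{(1-b)^B}{G+1},$$
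where we used $G+1\le(j+1)(G-j+1)$. Write $1/(G+1)=\int_0^1s^G\,ds$ and use independence across nodes to get
$$E[P_t]\le C\int_0^1\Big(1-\beta+\frac3N-\pi^G(1-s)\Big)^Nds\le \frac{C(1-\beta)^N}{N}.\tag{9}$$

A departure from node $i$ reduces $U$ by at most $\min(1,2w_i)$. For a deep departure, $w_i\le P_t$. For any other departure made while $U\le U_{n-1}+d/2$, we have $2w_i\le1/u$.

Let $A_i(t)$ indicate an arrival at node $i$ in slot $t$. The arrivals raise $U$ by at least $Y_t=\frac12\sum_iw_iA_i(t)$, with weights computed after the departure. Here $0\le Y_t\le1$, and its conditional mean given the past is at least $\lambda/2$. Let $Y$ and $P$ be the sums of $Y_t$ and $P_t$ over frame $n$. Then $E[e^{-Y}]\le e^{-(1-1/e)d}$, so $\Pr[Y\ge d/4]\ge1/2$.

By considering the last slot of the frame, if any, that starts with $U>U_{n-1}+d/2$, we obtain
$$U_{n+1}\ge\min\{U_n+Y,\ U_{n-1}+d/2\}-2P-2.$$
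Hence $X_n=\min\{U_n,U_{n-1}+d/4\}$ satisfies
$$X_{n+1}-X_n\ge\min(Y,d/4)-2P-2.$$
By (9), the right side has mean at least $d/8-O(d/\Lambda')-2$, which is positive for large $\Lambda'$. Thus $E[\min_iQ_i]$ grows linearly. ∎

### D. Proofs of the main results

*Proof of Theorem 3.1.* Lemma 4.3 gives part 1 when $T$ is bounded or the first term of $\Gamma$ is the larger. In the other cases, Lemma 4.2 gives it if $N\ge k$.

It remains to treat $N<k$ with the second term the larger. Then $(1-\beta)^N\le k/T$, so $N\ge ck$ and $\Gamma/N=O(1/T)$. Add nodes without arrivals until there are $\lceil k\rceil$, which leaves the original queues unaffected. Lemma 4.2 now allows rates up to $\eta/(2T)$, proving part 1.

For bounded $T$, $\Gamma$ is bounded below, and parts 2 and 3 follow because the total rate exceeds $1$. For large $T$ and $N\ge C_1k$, use Lemma 4.1. For $N\le ck$ with $c$ small, $(1-\beta)^N\ge T^{-1/2}$ dominates $N^2k/T$, so Lemma 4.4 applies. For any other $N<C_1k$, we have $N^2k/T=O(k^3/T)=O(k^2\Gamma)$, and Lemma 4.4 gives part 3. ∎

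*Proof of Corollary 3.1.* The two orders follow by comparing the terms of $\Gamma$. In the first, note that $T\le N<C\log T$ forces $T$ to be bounded. The upper bounds in Theorem 3.1 tend to zero when $\min(N,T)\to\infty$. Along a subsequence on which $N$ or $T$ is bounded, Lemma 4.3 bounds $\theta^*$ away from zero. ∎

## V. Comparisons with Channel-Aware Random Access

Under CARA, each reported node with a nonempty queue transmits with probability $p$. A good node transmitting alone succeeds with probability $q$. We assume a collision channel, so simultaneous transmissions all fail. Let $\tilde\pi=a\pi^G+\beta$ be the probability that a node is reported.

**Theorem 5.1.** Let $N\ge1/\tilde\pi$ and $p=1/(N\tilde\pi)$. For every $T$, CARA is stable if
$$\lambda_i<\frac{aq\pi^G}{e\tilde\pi N}\quad\text{for all } i.$$
Consequently, the ratio of the maximum symmetric stable throughput of CARA to that of LCQ tends to infinity as $\min(N,T)\to\infty$. It is at least $c(T/\log T)^{2/3}$ for $N\ge T\ge2$, and at least $c(1-\beta)^{-N}$ for $N\le c\log T$.

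*Proof.* The first statement uses the dominance argument of Rao and Ephremides [11]. Let every reported node draw its transmission decision even when its queue is empty. Consider the slots in which only node $i$ decides to transmit, its channel is good, and decoding would succeed. They form a stationary ergodic sequence of rate
$$aq\pi^Gp(1-\tilde\pi p)^{N-1}\ge\frac{aq\pi^G}{e\tilde\pi N}.$$
Queue $i$ is bounded by a queue served only in these slots. Loynes' theorem [12] states that a queue with jointly stationary ergodic arrivals and service is stable when its arrival rate is below its service rate. The queues are therefore tight, and hence stable. The remaining statements follow from Corollary 3.1. ∎

Both errors and memory are needed for this reversal. If $T=1$, the reports act as independent connectivity variables with success probability $aq\pi^G/\tilde\pi$. By [2], the symmetric throughput of LCQ is then
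$$\frac{aq\pi^G}{\tilde\pi}\big(1-(1-\tilde\pi)^N\big).$$
If $b=0$, the scheduler never selects a bad node, and its region is the one given in [1, Section V], which does not depend on $T$. Theorem 3.1 shows that for any fixed $b\in(0,1)$, LCQ acting on the estimates attains no fixed fraction of that region uniformly in $N$ and $T$.

## VI. Concluding Remarks

For identical two-state Markov channels with conditionally independent estimation errors, we determined the order of the symmetric stable throughput of LCQ, up to a factor $(\log T)^2$ when $N$ is of order $\log T$. We have not closed that gap or optimized the constants. The loss arises because a long queue is evidence of a fade, which LCQ rewards with priority. CARA gives no extra weight to a long queue and avoids the loss. Near the threshold in Lemma 4.1, the growth rate we establish is exponentially small in $\Delta$, so the instability may be hard to see in a finite simulation.
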